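# Leading Error of the Static Approximation for the Transverse Field Hopfield Model under Small Pattern Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Okajima and Kabashima found that the static approximation reproduces the retrieval boundary of the transverse field Hopfield model to leading order in the pattern load $\alpha$. We determine where this agreement ends. We first consider the quasi-static replica symmetric equations at infinite Trotter size, with a ferromagnetic effective interaction. As $\alpha\to0$, the static approximation overestimates the field at which retrieval solutions disappear by an amount of order $\alpha\min(\beta,\alpha^{-1/4})$. We prove an asymptotic formula for this error, uniformly in the inverse temperature $\beta\ge\beta_0>1$. We then show, without replicas or any ansatz, that the exponent $3/4$ occurs in the spin system itself. For small $\alpha$ and transverse fields with $2\le(1-\Gamma)/\sqrt\alpha\le3$, we obtain the ground state energy per spin up to $O(\alpha^{3/2})$. In this window the largest pattern overlap jumps at $\Gamma=1-g_{\rm II}\sqrt\alpha-c_{\rm II}\alpha^{3/4}+O(\alpha)$, where $g_{\rm II}\approx2.207$ and $c_{\rm II}\approx0.909$. The $\alpha^{3/4}$ term is absent when the auxiliary fields are static.

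## I. Introduction

The Hopfield model [1] is the standard statistical mechanical model of associative memory, and its phase diagram was obtained with the replica method in [2]. A transverse field makes its order parameters depend on imaginary time. Nishimori and Nonomura [3] removed this dependence by the static approximation (SA) [4] and derived a phase diagram for the quantum model.

Okajima and Kabashima [5] solved the replica symmetric equations without SA at finite Trotter size. They argued that, at fixed temperature, SA gives the correct leading shift of the retrieval boundary at small load $\alpha$. At finite load their numerics show a small discrepancy. This leaves open the order at which SA fails, the sign of its error, and the behavior of that error at low temperature.

Corrections to SA have been studied by Landau expansion for spin glasses [6], numerically at large load [7], and perturbatively for a vector Hopfield network [8]. For a dilute set of patterns, Xie and Kamenev [9] describe the quantum critical point by coupled quartic oscillators. The closest rigorous result known to us is that of Shcherbina and Tirozzi [10], which gives the quantum free energy up to $O(\alpha^{1/3})$. The competing states near the critical point differ in energy by only $O(\alpha)$, so that bound cannot separate them. The rigorous works [11, 12] concern the classical model.

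We prove a lower bound on the error of SA at small load, together with a matching upper bound. Within the quasi-static replica symmetric equations with ferromagnetic effective interaction, the error in the critical field is positive and of order $\alpha\min(\beta,\alpha^{-1/4})$ for $\beta\ge\beta_0>1$. Thus the leading order agreement found in [5] is uniform down to zero temperature, and it does not extend to order $\alpha$ at any such temperature. We also locate the thermodynamic retrieval transition of the ground state, including its $\alpha^{3/4}$ term, directly from the Hamiltonian.

Section II recalls the equations of state. Section III gives the error of SA at the point where retrieval solutions disappear, called R-I in [5]. Section IV treats the point R-II, where retrieval becomes globally stable, at zero temperature. The appendices contain the proofs.

## II. Replica Symmetric Equations under Infinite Trotter Size

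Let $P=\alpha N$, and let $\xi_1,\dots,\xi_N$ be independent and uniform in $\{-1,1\}^P$. The Hamiltonian is

$$
\mathcal H=-\frac1N\sum_{i<j}\xi_i\cdot\xi_j\,\sigma_i^z\sigma_j^z-\Gamma\sum_i\sigma_i^x. \tag{1}
$$

At infinite Trotter size, the effective model of [5] is one spin path $\sigma(\tau)=\pm1$ on a circle of length $\beta=1/T$:

$$
Z[h,K]=\int d\nu_\Gamma(\sigma)\exp\Big(\int h(\tau)\sigma(\tau)\,d\tau+\frac12\iint K(\tau-\tau')\sigma(\tau)\sigma(\tau')\,d\tau\,d\tau'\Big). \tag{2}
$$

The measure $\nu_\Gamma$ sums over $\sigma(0)$ and integrates over an even number of ordered flip times, with a factor $\Gamma$ per flip.

Put $\omega_k=2\pi kT$ and $K(\tau)=T\sum_{k\in\mathbb Z}K_ke^{i\omega_k\tau}$. For constant $h$, define

$$
s(h)=\langle\sigma(0)\rangle,\qquad C_k(h)=\int_0^\beta e^{i\omega_k\tau}\,\mathrm{Cov}(\sigma(0),\sigma(\tau))\,d\tau .
$$

Then $C_0=s'$ and $T\sum_kC_k=1-s^2$. Let $h=m+\sqrt v\,\mathsf z$, with $\mathsf z$ standard Gaussian. The quasi-static equations of state are

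$$
m=\mathbb E\,s(h),\qquad \chi_k=\mathbb E\,C_k(h)<1,\qquad v=\frac{\alpha\,\mathbb E\,s(h)^2}{(1-\chi_0)^2}, \tag{3}
$$

$$
K_k=\frac{\alpha\chi_k}{1-\chi_k}. \tag{4}
$$

Our $K_k$ and $\chi_k$ are the $\hat q_k$ and $\eta\chi_k$ of [5]. As in [5], SA keeps (4) for $k=0$ and sets $K_k=0$ otherwise.

We call $K$ *ferromagnetic* if it is continuous and even, with $K(\tau)\ge0$ and all $K_k\ge0$. The FKG and GHS inequalities [13] hold for the corresponding Trotter chains and pass to the limit. They state that $\mathrm{Cov}(\sigma(0),\sigma(\tau))$ is nonnegative and nonincreasing in $|h|$. Hence

$$
0\le C_k(h)\le C_0(h)\le C_0(0). \tag{5}
$$

Successive substitution in (3) and (4) preserves ferromagnetic kernels, because (4) is a sum of convolution powers of a nonnegative function. The stability argument of [5] also works in this class.

A *retrieval solution* is a solution with $m>0$ and ferromagnetic $K$. Let $\Gamma_{\rm I}(\alpha,\beta)$ be the supremum of the fields for which one exists, and define $\Gamma_{\rm I}^{\rm SA}$ likewise under SA.

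## III. Error of the Static Approximation near $\alpha=0$

For $\beta>1$, let $\Gamma_0>0$ solve $\Gamma_0=\tanh\beta\Gamma_0$. Set $F(H)=\tanh(\beta H)/H$ and

$$
a=-F'(\Gamma_0)>0,\quad u=\frac a{2\Gamma_0},\quad \kappa=1-3Tu,\quad p_k=\frac{4\Gamma_0^2}{4\Gamma_0^2+\omega_k^2},\quad c_k=up_k+\frac{p_k^2}{\Gamma_0^2}.
$$

For $d>1$, define

$$
\lambda(d)=d+\frac1d,\qquad g_\kappa(d)=\frac d2+\frac{3d}{2(d^2-1)}-\frac\kappa d. \tag{6}
$$

The function $d^2g_\kappa'(d)$ increases strictly from $-\infty$ to $\infty$, so $g_\kappa$ has a unique minimizer $d_{\rm I}$. Write $g_{\rm I}=g_\kappa(d_{\rm I})$ and $\lambda_{\rm I}=\lambda(d_{\rm I})$. Finally, let $\delta_k^*$ be the larger root of

$$
\delta+\frac\alpha\delta=\lambda_{\rm I}\sqrt\alpha+1-p_k. \tag{7}
$$

**Theorem 1.** *Fix $\beta_0>1$. As $\alpha\to0$, uniformly in $\beta\in[\beta_0,\infty)$, both critical fields defined in Section II equal $\Gamma_0-(g_{\rm I}/a)\sqrt\alpha+o(\sqrt\alpha)$. Their difference satisfies*

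$$
\Gamma_{\rm I}^{\rm SA}-\Gamma_{\rm I}=(1+o(1))\,D,\qquad D=\frac{\alpha}{a\beta}\sum_{k\ne0}\frac{c_kp_k}{\delta_k^*}. \tag{8}
$$

*Moreover, $D$ lies between two positive multiples of $\alpha\min(\beta,\alpha^{-1/4})$, with constants depending only on $\beta_0$.*

At fixed $\beta$, formula (8) becomes

$$
\lim_{\alpha\to0}\frac{\Gamma_{\rm I}^{\rm SA}-\Gamma_{\rm I}}{\alpha}=\frac{4\Gamma_0^2}{a\beta}\sum_{k\ne0}\frac{c_k}{\omega_k^2}>0. \tag{9}
$$

This coefficient grows like $\beta/2$, and the growth is cut off at $\beta\sim\alpha^{-1/4}$. Let $\mu_{\rm sc}$ be the semicircle law on $[-2,2]$. If $\alpha\to0$ and $\beta\alpha^{1/4}\to b\in(0,\infty]$, then

$$
\frac{\Gamma_{\rm I}^{\rm SA}-\Gamma_{\rm I}}{\alpha^{3/4}}\to\frac32\int\Big(\coth b\Omega-\frac1{b\Omega}\Big)\frac{d\mu_{\rm sc}(w)}{\Omega},\qquad \Omega=\sqrt{\lambda_{\rm I}-w}. \tag{10}
$$

In this limit $\kappa=1$, $g_{\rm I}\approx1.497$ and $\lambda_{\rm I}\approx2.554$. For $b=\infty$ the right side is approximately $1.01$.

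The mechanism is visible in (7). Each discarded mode lowers the static susceptibility, by about $TK_kc_k$. At fixed temperature these modes have $K_k=O(\alpha)$, while $K_0$ is of order $\sqrt\alpha$, which explains the accuracy observed in [5]. At low temperature, however, every mode with $|\omega_k|\lesssim\alpha^{1/4}$ is comparable to the zeroth one. Quadratic equations like (7) are familiar from quantum critical spin glasses [14].

The zero temperature equations of [3] omit $K_0$ as well. This amounts to $\kappa=0$ and gives their coefficient $1.95$. Theorem 1 concerns the more accurate form of SA used in [5].

At $\beta=5$ and $\alpha=0.0492$, Ref. [5] reports $\Gamma_{\rm I}^{\rm SA}=0.5257$ and $\Gamma_{\rm I}=0.5198(5)$. The sign agrees with (8). These fields are too far from $\Gamma_0\approx1$ for a quantitative comparison.

## IV. Ground State Transition without the Replica Method

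Theorem 1 concerns the replica symmetric equations. We now study (1) itself. Let $E_N$ be its lowest eigenvalue, and let $m_\mu=N^{-1}\sum_i\xi_i^\mu\sigma_i^z$.

Write $\Gamma=1-g\sqrt\alpha$ with $g\in[2,3]$. The equation $g_1(d)=g$, with $g_1$ given by (6) at $\kappa=1$, has two simple roots $d_-<d_+$. Put $\lambda_+=\lambda(d_+)$ and $S(\lambda)=\int\sqrt{\lambda-w}\,d\mu_{\rm sc}(w)$, and define

$$
e_{\rm SG}=-\frac{(2+g)^2}6+\alpha^{1/4}S(2),\qquad e_{\rm R}=\frac{d_+^2}4-\frac{(\lambda_++g)^2}6+\alpha^{1/4}S(\lambda_+). \tag{11}
$$

At $\alpha=0$ these agree when $d_+$ is the root $d_{\rm II}\approx4.126$ of

$$
d^5-3d^4-4d^3-4d^2+6d-2=0 .
$$

With $\lambda_{\rm II}=\lambda(d_{\rm II})$, set

$$
g_{\rm II}=g_1(d_{\rm II})\approx2.207,\qquad c_{\rm II}=3\,\frac{S(\lambda_{\rm II})-S(2)}{\lambda_{\rm II}-2}\approx0.909 .
$$

For comparison, restrict the Hubbard–Stratonovich fields of (1) to be constant in imaginary time. Up to an additive constant, the energy per spin at zero temperature is then the minimum over $\phi\in\mathbb R^P$ of

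$$
\Phi(\phi)=\frac{|\phi|^2}2-\frac1N\sum_i\sqrt{\Gamma^2+(\xi_i\cdot\phi)^2}.
$$

**Theorem 2.** *There are $\alpha_0,C>0$ with the following property. Fix $0<\alpha<\alpha_0$. With probability tending to one over the patterns as $N\to\infty$, the following hold for all $\Gamma=1-g\sqrt\alpha$ with $g\in[2,3]$.*

*(a) The ground state energy satisfies*

$$
\Big|\frac{E_N}N+\Gamma+\frac\alpha2-\alpha\min(e_{\rm SG},e_{\rm R})\Big|\le C\alpha^{3/2}.
$$

*(b) Let $\Gamma_{\rm II}=1-g_{\rm II}\sqrt\alpha-c_{\rm II}\alpha^{3/4}$. A measurement of all $\sigma_i^z$ in the ground state gives, with probability tending to one,*

$$
\begin{aligned}
\max_\mu m_\mu^2&\le C\alpha^{3/4}&&\text{if }\Gamma\ge\Gamma_{\rm II}+C\alpha,\\
\big|\max_\mu m_\mu^2-d_+\sqrt\alpha\big|&\le C\alpha^{3/4}&&\text{if }\Gamma\le\Gamma_{\rm II}-C\alpha.
\end{aligned}
$$

*(c) Every minimizer $\phi$ of $\Phi$ satisfies the bounds in (b), with $\phi_\mu$ in place of $m_\mu$ and with $c_{\rm II}$ replaced by zero.*

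Static fields therefore misplace this transition by $c_{\rm II}\alpha^{3/4}+O(\alpha)$. The term $S$ is the zero-point energy of $P$ soft oscillators, the counterparts at extensive load of those in [9]. They are stiffer in the retrieval state, so their zero-point motion disfavors retrieval.

The two theorems provide a check on each other. In the variational expression of Appendix C, adding $\alpha^{1/4}S(\lambda)$ replaces $g$ by $g-3\alpha^{1/4}S'(\lambda)$ in the stationarity conditions. To first order, this moves the end of the retrieval branch by $3S'(\lambda_{\rm I})\alpha^{3/4}$, which is (10) at $b=\infty$.

## V. Conclusion

For ferromagnetic solutions of the quasi-static replica symmetric equations, SA is correct at order $\sqrt\alpha$, and its first error is given by (8). This error is of order $\alpha$ at fixed $\beta>1$, and of order $\alpha^{3/4}$ when $T\lesssim\alpha^{1/4}$. The same exponent appears in the retrieval transition of the true ground state.

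Our results are restricted to small load. We have not established the validity of the replica symmetric equations at positive temperature. A direct treatment of R-II in the crossover regime $T\sim\alpha^{1/4}$ also remains open.

## Appendix A: Uniform Analyticity of the Effective Model

Analyticity at weak coupling for this type of model was proved by Abdesselam [15]. We need a version on the circle with time dependent fields.

**Lemma 1.** *For $\gamma>0$ there are $r,C>0$ such that $Z[h,K]\neq0$ and $|T\log Z-\Gamma|\le C$ whenever*

$$
\beta\ge1,\quad \mathrm{Re}\,\Gamma\ge\gamma,\quad |\mathrm{Im}\,\Gamma|\le r,\quad \|h\|_\infty\le r,\quad \|K\|_1\le r.
$$

*Here $h$ and the even kernel $K$ may be complex.*

*Proof.* If $\beta\,\mathrm{Re}\,\Gamma\le2$, then $\beta$ and $\Gamma$ are bounded. For small $r$, $Z$ is then uniformly close to $2\cosh(\beta\,\mathrm{Re}\,\Gamma)$.

Otherwise, expand the exponential in (2) and evaluate the spin moments in the eigenbasis of $\sigma^x$. Each insertion switches between the two eigenstates. After extracting $e^{\beta\Gamma}$, the excited times form disjoint arcs $I$, each of weight $e^{-2\Gamma|I|}$. Every endpoint carries a factor $h$ or is joined to another endpoint by $K$.

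Call the connected components *polymers*. They are open chains with two factors $h$, closed loops, and the whole circle with weight $e^{-2\beta\Gamma}$. Thus $e^{-\beta\Gamma}Z$ is the partition function of nonintersecting polymers with a complex activity measure $\mu$.

We use the Kotecký–Preiss criterion in the form of [16, Theorem 1]. Suppose that $\mathsf a\ge0$, that $\int e^{\mathsf a}d|\mu|<\infty$, and that

$$
\int_{A'\text{ meets }A}e^{\mathsf a(A')}\,d|\mu|(A')\le\mathsf a(A)\quad\text{for every polymer }A.
$$

Then the partition function is the exponential of a series whose absolute sum is at most $\int e^{\mathsf a}d|\mu|$.

Take $\mathsf a(A)=\sum_{I\in A}(1+\gamma|I|)$. After multiplication by $e^{\mathsf a}$, an arc of length $l$ has weight at most $e^{1-\gamma l}$. Consider polymers with $n$ arcs, one of which meets a given arc $I$.

- Integrating that arc costs $C(1+|I|)$.
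- Each further arc, with the line attaching it, costs $Cr$.
- The two ends of an open chain cost $r^2$.
- The closing line of a loop costs $Cr$, since it can be integrated against the length of the last arc.

These polymers contribute at most $(Cr)^n(1+|I|)$. For small $r$, the sum over $n\ge1$ is at most $(1+\gamma|I|)/2$. The whole circle contributes at most $e^{1-\beta\,\mathrm{Re}\,\Gamma}<1/2$. The criterion follows. Taking $A$ to be the whole circle gives $\int e^{\mathsf a}d|\mu|\le1+\gamma\beta$. ∎

Take $\gamma=\Gamma_0(\beta_0)/4$. By Cauchy's estimates, derivatives of $\mathcal W=T\log Z$ of each fixed order are bounded uniformly in $\beta$ when $\Gamma\ge2\gamma$ and $\|h\|_\infty,\|K\|_1\le r/2$. Write $e_k=e^{i\omega_k\tau}$. Since $s=\mathcal W'[1]$ and $C_k=\mathcal W''[e_k,e_{-k}]$, where primes denote field derivatives, these bounds apply to $s$ and to $C_k$, uniformly in $k$.

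Differentiating (2) in the direction of a kernel $J$ gives

$$
\partial_J\mathcal W=\frac12\sum_lJ_l\big(T\,\mathcal W''[e_l,e_{-l}]+\mathcal W'[e_l]\,\mathcal W'[e_{-l}]\big).
$$

Differentiate in the field and use translation invariance. At constant $h$ this yields

$$
\partial_Js=\frac T2\sum_lJ_lC_l'+J_0ss',\qquad \partial_JC_k=J_kC_k^2+J_0sC_k'+O\Big(T\sum_l|J_l|\Big). \tag{A1}
$$

At $K=0$, diagonalizing one spin gives, with $H=\sqrt{\Gamma^2+h^2}$,

$$
s=hF(H),\qquad C_k=\frac{4\Gamma^2F(H)}{4H^2+\omega_k^2}+\mathbf 1_{k=0}\,\frac{\beta h^2}{H^2\cosh^2\beta H}. \tag{A2}
$$

At $\Gamma=\Gamma_0$ and $h=0$ we therefore have $C_k=p_k$, $s'''=-6u$, and $C_k''=-2c_k$ for $k\neq0$.

## Appendix B: Detailed Proof of Theorem 1

All estimates are uniform in $\beta\ge\beta_0$. On this range, $\Gamma_0$, $a$ and $u$ are bounded above and away from zero, and $1-p_k\asymp\min(\omega_k^2,1)$. Set

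$$
\varepsilon_*=\alpha\min(\beta,\alpha^{-1/4}),\qquad \varepsilon(K)=T\sum_{k\ne0}K_k,\qquad \rho(K)=T\sum_{k\ne0}c_kK_k .
$$

We use scaled variables $d$ and $\zeta=(x_1,x_2,g)$, defined by

$$
1-\chi_0=d\sqrt\alpha,\qquad um^2=x_1\sqrt\alpha,\qquad uv=x_2\sqrt\alpha,\qquad a(\Gamma_0-\Gamma)=g\sqrt\alpha .
$$

### 1. A priori bounds

Consider a retrieval solution, with or without SA, for which $g$ is bounded above by a fixed constant. Gaussian integration by parts and Cauchy–Schwarz give

$$
vd^2=\mathbb E s^2\ge m^2+v\chi_0^2 .
$$

Thus $d>\chi_0=1-d\sqrt\alpha$. It follows that $d\ge1/2$ and $\|K\|_1=K_0=\sqrt\alpha\chi_0/d<\sqrt\alpha$, so Lemma 1 applies.

Since $s$ is odd, the first equation in (3) is equivalent to

$$
\int_0^1\mathbb E\,s'(tm+\sqrt v\,\mathsf z)\,dt=1. \tag{B1}
$$

By (5), $1\le s'(0)=F(\Gamma)+O(\sqrt\alpha)$. As $F$ is decreasing, $g$ is also bounded below.

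Now $s'''(0)=-6u+O(\sqrt\alpha)$, and $s'$ is nonincreasing in $|h|$. Hence $s'(h)\le1+C\sqrt\alpha-c\min(h^2,1)$ for all real $h$. Substitution in (B1) gives $m^2+v=O(\sqrt\alpha)$. Therefore $\zeta$ is bounded.

For bounded $\zeta$ and ferromagnetic $K$ with $K_0=O(\sqrt\alpha)$, the region $|\mathsf z|>\alpha^{-1/5}$ contributes less than any power of $\alpha$ to our averages. This follows from $|s|\le1$ and (5). On the complementary region, $h$ is small and Appendix A applies. In particular,

$$
\mathbb E\,C_k=p_k+O(\sqrt\alpha)\quad\text{uniformly in }k. \tag{B2}
$$

The case $k=0$ shows that $d$ is bounded.

Next, suppose that a sequence satisfies $0\le\chi_k\le1-d\sqrt\alpha$, $\chi_k=p_k+O(\sqrt\alpha)$ and $T\sum\chi_k\le2$. Then

$$
1-\chi_k\asymp\sqrt\alpha+1-p_k,\qquad T\sum_{k\ne0}\frac{\alpha\chi_k}{1-\chi_k}\le C\alpha+C\alpha T\sum_{k\ne0}\frac1{\sqrt\alpha+\omega_k^2}\le C\varepsilon_*. \tag{B3}
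$$

The term $C\alpha$ accounts for $|\omega_k|>1$. Every solution under consideration thus has $\varepsilon(K)\le C\varepsilon_*$.

### 2. Reduction to three scalar equations

Fix $d$. Let $\mathcal K_d$ consist of the ferromagnetic kernels with $K_0=\sqrt\alpha/d-\alpha$ and $\varepsilon(K)\le\alpha^{2/3}$, and let $\bar K$ be its constant member. For a given kernel, the scalar equations are $\Psi_K(\zeta)=0$, where

$$
\Psi_K=\frac1{\sqrt\alpha}\Big(\int_0^1\mathbb Es'(tm+\sqrt v\mathsf z)\,dt-1,\ \ \mathbb Es'(h)-1+d\sqrt\alpha,\ \ u\big(\mathbb Es(h)^2-vd^2\big)\Big).
$$

For $K=\bar K$, equations (A1) and (A2) give

$$
s'(h)=1+\sqrt\alpha\,(g+\kappa/d)-3uh^2+R_1,\qquad s(h)^2=h^2+R_2 .
$$

By analyticity and parity, for small $h$ the remainders satisfy

$$
R_j=O(\alpha+h^4),\qquad \partial_hR_j=O\big(|h|(\sqrt\alpha+h^2)\big),\qquad \partial_gR_j=O(\alpha+\sqrt\alpha h^2).
$$

Consequently $\Psi_{\bar K}=\Psi^0+O(\sqrt\alpha)$, where

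$$
\Psi^0=\big(g+\kappa/d-x_1-3x_2,\ \ g+\kappa/d+d-3x_1-3x_2,\ \ x_1-(d^2-1)x_2\big).
$$

When $x_1$ and $x_2$ are bounded away from zero, the derivative bounds also give

$$
|(\Psi_{\bar K}-\Psi^0)(\zeta)-(\Psi_{\bar K}-\Psi^0)(\zeta')|\le C\sqrt\alpha\,|\zeta-\zeta'|+\alpha. \tag{B4}
$$

The last term covers the Gaussian tails.

For $K\in\mathcal K_d$, integrate (A1) from $\bar K$ to $K$. The direction $J=K-\bar K$ has $J_0=0$. Hence $s'$ changes by $-\rho(K)+O(\varepsilon(K)(\sqrt\alpha+h^2))$, and $s^2$ changes by $O(\varepsilon(K)h^2)$. We obtain

$$
\Psi_K=\Psi_{\bar K}-\frac{\rho(K)}{\sqrt\alpha}\,(1,1,0)+O(\varepsilon(K)+\alpha). \tag{B5}
$$

In particular $\Psi_K=\Psi^0+o(1)$. A solution from Step 1 therefore has $x_1=d/2+o(1)$ and $(d^2-1)x_2=d/2+o(1)$. Since $x_2$ is nonnegative and bounded, $d\ge1+c$. The linear part $L$ of $\Psi^0$ then has a bounded inverse, and

$$
\zeta=\zeta_d+o(1),\qquad \zeta_d=\Big(\frac d2,\ \frac d{2(d^2-1)},\ g_\kappa(d)\Big). \tag{B6}
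$$

Let $(\zeta,K)$ be a solution without SA, and let $\bar\zeta$ be a solution under SA with the same $d$. Since $L(0,0,1)=(1,1,0)$, equations (B4) and (B5) show that their transverse fields satisfy

$$
\bar\Gamma-\Gamma=\rho(K)/a+o(\varepsilon_*). \tag{B7}
$$

### 3. Existence of solutions

Let $d$ lie in a compact subset of $(1,\infty)$, and let $\mathcal B$ be a small closed ball of fixed radius around $\zeta_d$. For $(\zeta,K)\in\mathcal B\times\mathcal K_d$, put

$$
\tilde\chi_k=(1-d\sqrt\alpha)\frac{\mathbb EC_k}{\mathbb EC_0},\qquad \tilde K_k=\frac{\alpha\tilde\chi_k}{1-\tilde\chi_k},\qquad \tilde\zeta=\zeta-L^{-1}\Psi_K(\zeta).
$$

For small $\alpha$, FKG together with (B2) and (B3) gives $\tilde K\in\mathcal K_d$. Step 2 gives $\tilde\zeta=\zeta_d+o(1)\in\mathcal B$.

The set $\mathcal K_d$ is convex, and it is compact under coordinatewise convergence of $(K_k)$. Indeed, $0\le K_k\le K_0$, the bound on $\varepsilon$ is closed by Fatou's lemma, and $K(\tau)\ge0$ is the closed condition that $(K_k)$ be a positive definite sequence.

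The map is continuous by dominated convergence, because the interaction in (2) is $\frac T2\sum_kK_k|\int e_k\sigma|^2$ and $\sum_k|\int e_k\sigma|^2=\beta^2$. The Schauder–Tychonoff theorem supplies a fixed point. There $\Psi_K=0$, so $\tilde\chi_k=\mathbb EC_k$, and we have a retrieval solution. Brouwer's theorem with $K=\bar K$ gives one under SA.

Taking $d=d_{\rm I}$ and using (B6) proves the leading order statement of Theorem 1. It also shows that any solution within $\alpha^2$ of its critical field has $d=d_{\rm I}+o(1)$.

### 4. The nonzero modes

Consider a solution without SA with $d=d_{\rm I}+o(1)$, and write $\delta_k=1-\chi_k$. Integrate (A1) from the zero kernel to $K$. By (4) and (B3), $K_kp_k^2=\alpha/\delta_k+O(\alpha)$. Hence, for every $k$,

$$
\chi_k=\mathbb E\,C_k\big|_{K=0}+\frac\alpha{\delta_k}+O(T\sqrt\alpha+\varepsilon_*). \tag{B8}
$$

For $k\ne0$ we have $T^2\le C(1-p_k)$, and so

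$$
T\sqrt\alpha+\varepsilon_*\le C\alpha^{1/4}(\sqrt\alpha+T^2)\le C\alpha^{1/4}\delta_k .
$$

Also, (A2) and $\beta/\cosh^2\beta H\le CT^2$ give $\mathbb E(C_0-C_k)|_{K=0}=(1-p_k)(1+O(\sqrt\alpha))$. Subtracting (B8) at $k$ from (B8) at $0$ yields

$$
\delta_k+\frac\alpha{\delta_k}=\lambda(d)\sqrt\alpha+1-p_k+O(\alpha^{1/4}\delta_k).
$$

On $\delta\ge(1+c)\sqrt\alpha$, the derivative of $\delta+\alpha/\delta$ is bounded away from zero. Thus $\delta_k=(1+o(1))\delta_k^*$ uniformly in $k\neq0$.

Now $c_k\asymp p_k$ and $\delta_k^*\asymp\sqrt\alpha+\min(\omega_k^2,1)$. These give $\alpha T\sum_{k\ne0}c_k/\delta_k^*\le C\varepsilon_*$, and in particular $D\le C\varepsilon_*$. The terms $1\le k\le\max(1,\beta\alpha^{1/4})$ give $D\ge c\varepsilon_*$. With (B2), we conclude that $\rho(K)/a=D+o(\varepsilon_*)$.

Take a solution without SA within $\alpha^2$ of $\Gamma_{\rm I}$. Step 3 supplies a solution under SA with the same $d$, so (B7) gives $\Gamma_{\rm I}^{\rm SA}\ge\Gamma_{\rm I}+D-o(\varepsilon_*)$. Starting instead from a solution near $\Gamma_{\rm I}^{\rm SA}$ gives the opposite inequality. This proves (8). ∎

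Equation (9) follows from $\delta_k^*\to1-p_k$. For (10), we have $a\to1$, and $c_kp_k\to3/2$ on the scale $\omega_k\sim\alpha^{1/4}$. Dominated convergence then applies, with the identities

$$
\frac1d=\int\frac{d\mu_{\rm sc}(w)}{\lambda(d)-w},\qquad \frac1b\sum_{k\ne0}\frac1{\Omega^2+\pi^2k^2/b^2}=\frac{\coth b\Omega}{\Omega}-\frac1{b\Omega^2}.
$$

## Appendix C: Detailed Proof of Theorem 2

Put $\theta=\alpha^{1/4}$. Constants in estimates involving powers of $\theta$ are independent of $\alpha$, $N$ and $g$. In this appendix, $o(1)$ and estimates in powers of $N$ refer to $N\to\infty$ at fixed $\alpha$. Define

$$
X(\sigma)=\frac1{\theta N}\sum_i\xi_i\sigma_i,\qquad A=\frac1N\sum_i\xi_i\xi_i^{\mathsf T}=1+\alpha+\theta^2W .
$$

Thus $m_\mu=\theta X_\mu$. We write $|\cdot|$ for the Euclidean norm.

### 1. Estimates on the patterns

We use the Marchenko–Pastur law and its isotropic form [17, Theorems 2.5 and 2.10, Remarks 2.6 and 2.7]. In our normalization they state the following, with probability tending to one.

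The extreme eigenvalues of $W$ tend to $\pm2$, and its spectral law tends to $(1+\alpha+\theta^2w)^{-1}d\mu_{\rm sc}(w)$. In particular $\|A\|\le1+3\theta^2$. For any polynomially large deterministic family of bounded vectors $y$, uniformly for $d$ in compact subsets of $(1,\infty)$,

$$
y\cdot(\lambda(d)-W)^{-1}y=\frac{|y|^2}{d+\theta^2}+o(1).
\tag{C1}
$$

Convexity in $\lambda$ allows us to differentiate this relation:

$$
|(\lambda(d)-W)^{-1}y|^2=\frac{d^2|y|^2}{(d+\theta^2)^2(d^2-1)}+o(1). \tag{C2}
$$

**Lemma 2.** *Suppose $f(0)=0$ and $|f'(t)|\le C\min(|t|^3,|t|/\theta^2)$. For fixed $R$, with probability tending to one,*

$$
\sup_{|x|\le R}\Big|\frac1N\sum_if(\xi_i\cdot x)-\mathbb Ef(\xi_1\cdot x)\Big|=O(\theta^2).
$$

*Proof.* For distinct $x,x'$ in the ball, put $Y=[f(\xi_1\cdot x)-f(\xi_1\cdot x')]/|x-x'|$. Then $|Y|\le C\min(G^4,G^2/\theta^2)$, where

$$
G=|\xi_1\cdot x|+|\xi_1\cdot x'|+\frac{|\xi_1\cdot(x-x')|}{|x-x'|}
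$$

is uniformly sub-Gaussian. For $t=c\theta^2$ we get $\mathbb EY^2e^{t|Y|}\le C$, and hence $\log\mathbb Ee^{\pm t(Y-\mathbb EY)}\le Ct^2$.

Since $N\theta^4=P$, the empirical mean of $Y$ deviates by more than $q\theta^2$ with probability at most $2e^{-(cq-C)P}$. Take nets of mesh $2^{-j}R$ and size at most $e^{CjP}$, starting from $\{0\}$. Apply the bound with $q=C'j$ to all links between successive nets. The failure probability is $O(e^{-P})$, and the deviations sum to $O(\theta^2\sum_jj2^{-j})$. ∎

First take $f(t)=\alpha^{-1}(1+\theta^2t^2/2-\sqrt{1+\theta^2t^2})=t^4/8+O(\theta^2t^6)$, evaluated at $\xi_i\cdot x/\Gamma$. Since $\mathbb E(\xi_1\cdot x)^4=3|x|^4-2\|x\|_4^4$, we obtain, uniformly for bounded $x$,

$$
\frac{\Phi(\theta x)+\Gamma}{\alpha}=-\frac12x\cdot(g+W)x+\frac38|x|^4-\frac14\|x\|_4^4+O(\theta^2).
$$

As in the spherical spin glass [18], introduce a multiplier $\lambda$. With $q_\lambda=\frac23(\lambda+g)$, the same expression is

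$$
\frac12x\cdot(\lambda-W)x-\frac{(\lambda+g)^2}6+\frac38(|x|^2-q_\lambda)^2-\frac14\|x\|_4^4+O(\theta^2). \tag{C3}
$$

Next take $f(t)=\theta^2t^6/(1+\theta^4t^4)$. For $h_i=\theta\xi_i\cdot x$ and bounded $x$, this gives

$$
\frac1N\sum_i\min(h_i^6,h_i^2)=O(\theta^6). \tag{C4}
$$

### 2. Decomposition of the Hamiltonian

The following construction is a form of Barta's local energy method [19]. Choose a vector $x^*$ with $|x^*|\le C$ and a symmetric matrix $0\le B\le C$. Set

$$
Q=(1+\theta B)^{-1},\qquad x(\sigma)=x^*+Q(X-x^*),\qquad h_i=\theta\xi_i\cdot x,\qquad \gamma_i=\frac{\xi_i\cdot Q\xi_i}N .
$$

The field $b_i=h_i-\gamma_i\sigma_i$ does not depend on $\sigma_i$. Therefore

$$
\Pi_i=\sqrt{\Gamma^2+b_i^2}-b_i\sigma_i^z-\Gamma\sigma_i^x\ge0
$$

as an operator. We have the exact identity

$$
\mathcal H=NV+\sum_i\Pi_i,\qquad V=\frac\alpha2-\frac{\theta^2|X|^2}2+\frac1N\sum_i\Big(b_i\sigma_i-\sqrt{\Gamma^2+b_i^2}\Big). \tag{C5}
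$$

The function $V(\sigma)$ is bounded uniformly in $N$, since $\theta^2|X|^2\le\|A\|$. Write $\mathcal V=(V+\Gamma+\alpha/2)/\alpha$.

Suppose that $X$ is bounded. We have

$$
\frac1N\sum_ib_i\sigma_i=\theta^2x\cdot X-\frac{\operatorname{tr}QA}N,\qquad \frac{\operatorname{tr}QA}N=\alpha-\alpha\theta\frac{\operatorname{tr}B}P+O(\alpha\theta^2).
$$

Replacing $b_i$ by $h_i$ in the average of the square roots changes it by

$$
\frac1N\sum_i\frac{\gamma_i\sigma_ih_i}{\sqrt{\Gamma^2+h_i^2}}+O(\alpha^2)=O(\alpha\theta^2).
$$

To see the last bound, use $\gamma_i=\alpha(1+O(\theta))$ and $h/\sqrt{\Gamma^2+h^2}=h/\Gamma+O(h^2)$, and note that $N^{-1}\sum h_i^2$ and $N^{-1}\sum\sigma_ih_i$ are both $O(\theta^2)$.

Finally $X-x=\theta B(x-x^*)$. Combining these facts with (C3) gives

$$
\begin{aligned}
\mathcal V={}&\theta\frac{\operatorname{tr}B}P-\frac{(\lambda+g)^2}6+\frac12x\cdot(\lambda-W)x-\frac12|B(x-x^*)|^2\\
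&-\frac14\|x\|_4^4+\frac38(|x|^2-q_\lambda)^2+O(\theta^2).
\end{aligned} \tag{C6}
$$

For a vector $z$ and a number $d>1$, we will use the choice

$$
y_\mu=z_\mu^3,\qquad \lambda=\lambda(d),\qquad B=(\lambda-W)^{1/2},\qquad x^*=B^{-2}y. \tag{C7}
$$

The quadratic forms in the first line of (C6) then cancel. Whenever (C1) applies and $x^*$ is bounded,

$$
\mathcal V=\frac34\|z\|_4^4-\frac{|y|^2}{2d}-\frac{(\lambda+g)^2}6+\theta S(\lambda)-\Delta+\frac38(|x|^2-q_\lambda)^2+O(\theta^2). \tag{C8}
$$

Here $\Delta=\frac14\|x\|_4^4-y\cdot x+\frac34\|z\|_4^4$. Convexity and Taylor's theorem give $0\le\Delta\le C\|x-z\|_4^2$.

For large $X$ we use $B=0$. Then $V\ge\Phi(\theta X)-3\alpha/2$, and Jensen's inequality gives $\Phi(\phi)\ge|\phi|^2/2-\sqrt{\Gamma^2+\|A\||\phi|^2}$. Since $\sqrt{1+t}\le1+t/2-ct^2$ for bounded $t\ge0$,

$$
\mathcal V\ge c|X|^4-C|X|^2-1. \tag{C9}
$$

Fix $R$ so that the right side exceeds $1$ for $|X|\ge R-1$.

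### 3. Lower bound

Let $\mathcal Z$ consist of the vectors $z$ with $|z|\le R$ and coordinates in $(\theta^2/R)\mathbb Z$. Each has at most $R^4/\alpha$ nonzero coordinates, so $|\mathcal Z|$ is polynomial in $N$. If $|X|\le R$, rounding toward zero gives $z\in\mathcal Z$ with $\|X-z\|_4\le\theta$.

For $d\ge1$, define

$$
n(d)^2=(d^2-1)\,q_{\lambda(d)},\qquad \ell(d)=\frac34n(d)^{4/3}-\frac{n(d)^2}{2d}-\frac{(\lambda(d)+g)^2}6 .
$$

The function $n$ increases from zero to infinity. Given $z\in\mathcal Z$, let $d_z$ solve $n(d_z)=\|z\|_6^3$, and use (C7) with $d=\max(d_z,1+\theta^2)$. By (C2), $x^*$ is bounded. On the set where $\|X-z\|_4\le2\theta$ and $|X|\le R+1$, we have $\Delta=O(\theta^2)$. There (C8) gives

$$
\mathcal V\ge\mathcal L_z:=\ell(d_z)+\theta S(\lambda(d_z))+\frac34\big(\|z\|_4^4-\|z\|_6^4\big)-C\theta^2. \tag{C10}
$$

The difference of norms is nonnegative.

Direct differentiation gives $\ell'=n'\,(n^{1/3}-n/d)$, which has the sign of $g_1(d)-g$. Thus $\ell$ increases on $[1,d_-]$. On $[d_-,\infty)$ it has a unique, nondegenerate minimum at $d_+$, where $n^2=d_+^3$. Since $S$ is increasing and Lipschitz on $[2,\infty)$, and $d_z$ is bounded,

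$$
\mathcal L_z\ge\begin{cases}
e_{\rm SG}+\ell(d_z)-\ell(1)-C\theta^2,&d_z\le d_-,\\[2pt]
e_{\rm R}+c(d_z-d_+)^2+\frac34(\|z\|_4^4-\|z\|_6^4)-C\theta^2,&d_z>d_-.
\end{cases} \tag{C11}
$$

We combine these bounds by IMS localization [20]. Add an index $\infty$ with $\mathcal L_\infty=1$, corresponding to (C9), and set

$$
t_z=\|X-z\|_4+(|X|-R)_+,\qquad t_\infty=(R-|X|)_+,\qquad \varphi_z^2=\frac{e^{-N^{1/4}t_z}}{\sum_{z'}e^{-N^{1/4}t_{z'}}}.
$$

A spin flip changes $X$ by $O(N^{-1/2})$ in norm, so it changes every $\log\varphi_z$ by $O(N^{-1/4})$. Since $\sum_z\varphi_z^2=1$,

$$
\Big\|\mathcal H-\sum_z\varphi_z\mathcal H\varphi_z\Big\|=O(N^{3/4}). \tag{C12}
$$

Moreover $\min_zt_z\le\theta$. Hence $\varphi_z^2\le e^{-\theta N^{1/4}}$ wherever $t_z>2\theta$, which is negligible even after summing over $z$.

Apply (C5) to each term of the sum in (C12), with the $B$ and $x^*$ chosen for that index, and drop the positive operators $\Pi_i$. This gives

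$$
\frac{E_N/N+\Gamma+\alpha/2}{\alpha}\ge\min_z\mathcal L_z-o(1)\ge\min(e_{\rm SG},e_{\rm R})-C\theta^2 .
$$

### 4. Upper bound

We use the Jastrow state $\sqrt{p(\sigma)}$, where

$$
p(\sigma)\propto\exp\Big(N\theta^2\Big[\tfrac12X\cdot QX+X\cdot(1-Q)x^*\Big]\Big).
$$

**Lemma 3.** *Suppose that $\sqrt\theta\le B\le C$, and that $|x^*|$, $|B^{-1}x^*|$ and $P^{-1}\operatorname{tr}B^{-1}$ are bounded. Then $|x|^2=|x^*|^2+O(\theta)$ with $p$-probability $1-o(1)$.*

*Proof.* Let $U$ be $x(\sigma)$ plus an independent centered Gaussian vector of covariance $Q/(N\theta^2)$. Summing over $\sigma$ shows that $U$ has density proportional to $e^{-N\theta^2\Lambda}$, where

$$
\nabla\Lambda(U)=\theta B(U-x^*)+r(U),\qquad r(U)=U-\frac1{N\theta}\sum_i\xi_i\tanh(\theta\xi_i\cdot U).
$$

We always have $|r(U)|\le C|U|$. For bounded $U$, (C4) and $\|A-1\|=O(\theta^2)$ give $|r(U)|=O(\theta^2)$. For small $\theta$ we also have, everywhere,

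$$
\nabla^2\Lambda\ge1+\theta B-A\ge\theta B/2\ge\theta^{3/2}/2 .
$$

The Brascamp–Lieb inequality [21] then gives $\mathrm{Var}f(U)\le2(N\theta^3)^{-1}\mathbb E[\nabla f\cdot B^{-1}\nabla f]$. In particular, $\operatorname{tr}\mathrm{Cov}\,U=O(\theta)$ and $\mathrm{Var}|U|=o(1)$.

Integration by parts and strong convexity give

$$
\theta^2=\mathbb E[(U-x^*)\cdot\nabla\Lambda(U)]\ge\tfrac12\theta^{3/2}\,\mathbb E|U-x^*|^2-C\theta^2\,\mathbb E|U-x^*| .
$$

So $\mathbb E|U-x^*|^2=O(\sqrt\theta)$, and $U$ is bounded with probability $1-o(1)$.

The identity $\mathbb E\nabla\Lambda=0$ now yields $|B(\mathbb EU-x^*)|=O(\theta)$. By the hypotheses on $B$, both $|\mathbb EU-x^*|^2$ and $x^*\cdot(\mathbb EU-x^*)$ are $O(\theta)$. Hence $\mathbb E|U|^2=|x^*|^2+O(\theta)$. Finally, $|U|$ concentrates, and $|U-x|\le2\theta$ with probability $1-o(1)$. ∎

Under $p$, the conditional law of $\sigma_i$ is proportional to $e^{b_i\sigma_i}$. Therefore

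$$
\langle\Pi_i\rangle=\mathbb E_p\Big[\sqrt{\Gamma^2+b_i^2}-b_i\tanh b_i-\frac{\Gamma}{\cosh b_i}\Big]\le C\,\mathbb E_p\big[\theta^4b_i^2+\min(b_i^6,b_i^2)\big].
$$

For $|b|\le1$, the inequality holds because the angle between $(b,\Gamma)$ and the unit vector $(\tanh b,1/\cosh b)$ is $O(\theta^2|b|+|b|^3)$. For $|b|>1$ it is immediate.

Under Lemma 3, $x$ and $X$ are bounded outside an event of probability $o(1)$. That event is negligible, since $V$ and $N^{-1}\sum b_i^2$ are always bounded. Using $|b_i-h_i|\le\alpha$ and (C4), we obtain $N^{-1}\sum_i\langle\Pi_i\rangle=O(\alpha\theta^2)$. It remains to bound $\mathcal V$ for two trial states.

*Retrieval state.* Use (C7) with $d=d_+$ and $z=(\sqrt{d_+},0,\dots,0)$. The matrix $B$ is bounded away from zero, and (C2) gives $|x^*|^2=q_{\lambda_+}+O(\theta^2)$. Lemma 3, (C8) and $\Delta\ge0$ yield $\mathbb E_p\mathcal V\le e_{\rm R}+O(\theta^2)$.

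*Spin glass state.* Let $\lambda$ be the top eigenvalue of $W$, and let $x^*$ be a corresponding eigenvector with $|x^*|^2=q_\lambda$. Let $B$ share the eigenvectors of $W$. Give it eigenvalue $1$ on $x^*$, and eigenvalue $\max(\sqrt{\lambda-w},\sqrt\theta)$ on each other eigenvector, where $w$ is the eigenvalue of $W$.

Lemma 3 applies because $\int(2-w)^{-1/2}d\mu_{\rm sc}<\infty$. Only a fraction $O(\theta^{3/2})$ of the eigenvalues are modified, so $\operatorname{tr}B/P=S(2)+O(\theta^2)$. Also $x\cdot(\lambda-W)x\le|B(x-x^*)|^2$. Equation (C6) gives $\mathbb E_p\mathcal V\le e_{\rm SG}+O(\theta^2)$.

Together with Step 3, this proves (a).

### 5. Overlaps and the static model

Let $\psi$ be the ground state. By (C12),

$$
\sum_z\langle\varphi_z\psi,(\mathcal H-E_N)\varphi_z\psi\rangle=o(N).
$$

Every term is nonnegative. By (a) and Step 3, for a large enough constant $C'$, the indices with $\mathcal L_z>\min(e_{\rm SG},e_{\rm R})+C'\theta^2$ have total weight $\sum\|\varphi_z\psi\|^2=o(1)$. With probability $1-o(1)$, the measured $X$ is thus within $2\theta$, in $\|\cdot\|_4$, of one of the remaining $z$.

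Suppose that $e_{\rm R}-e_{\rm SG}$ exceeds a sufficiently large multiple of $\theta^2$. By (C11), the remaining indices have $d_z\le d_-$ and $\ell(d_z)-\ell(1)=O(\theta^2)$. On $[1,d_-]$ the function $\ell$ increases, and $\ell-\ell(1)\ge\frac34n^{4/3}-\frac12n^2$. Hence $\|z\|_6^4=O(\theta^2)$, and $\|X\|_\infty^2=O(\theta)$.

If instead $e_{\rm SG}-e_{\rm R}$ exceeds that multiple, then (C11) gives $\|z\|_6^6=d_+^3+O(\theta)$ and $\|z\|_4^4=d_+^2+O(\theta)$. Since $\|z\|_6^6/\|z\|_4^4\le\|z\|_\infty^2\le\|z\|_6^2$, we get $\|X\|_\infty^2=d_++O(\theta)$.

Differentiating (11) gives $\partial_g(e_{\rm R}-e_{\rm SG})=-(\lambda_+-2)/3+O(\theta)$, which is negative and bounded away from zero. The unique crossing is therefore at $g=g_{\rm II}+c_{\rm II}\theta+O(\theta^2)$. This proves (b).

For (c), evaluate (C3) at the two vectors $x^*$ of Step 4. This gives

$$
\frac{\min\Phi+\Gamma}{\alpha}\le\min(\ell(1),\ell(d_+))+O(\theta^2).
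$$

A minimizer $\phi=\theta x$ satisfies $|\phi|^2\le\|A\|$ by stationarity, so the Jensen bound behind (C9) gives $|x|\le R$. Choose $z\in\mathcal Z$ with $\|x-z\|_4\le\theta$, and complete the square in (C3) using the parameters of Step 3. The result is the lower bound (C10) for $(\Phi+\Gamma)/\alpha$, without the term $\theta S$. The preceding three paragraphs then apply with $S=0$, and the crossing is at $g_{\rm II}$. ∎
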